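# On the Feature Collapse of Greedy Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Zou and Zhang (2026) follow a quadratic reward signal backward through a neural temporal-difference (TD) learner. Their recursion closes because the environment is built from *axial* matrices, whose quadratic forms depend on one direction of the $d$-dimensional observation. We ask what bootstrapping does to other quadratic rewards. In the rotation-invariant member of their signed-action family, we show that the maximum in the Bellman backup creates the axial structure by itself. Almost every reward whose stable rank is below a fixed fraction of $d$ collapses geometrically onto a single axis. A uniformly random reward has stable rank about $d/4$, and with high probability it collapses after $\Theta(\log d)$ backups. In the limit of large samples and width, the rotation that TD learning applies to the hidden neurons collapses in the same way. Some hypothesis is necessary: for $d=3$ the normalized backup is chaotic, and almost no reward collapses. The main tool is a representation of the backup by a mixture of Cauchy distributions, with a dimension-free bound on their centers.

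## 1 Introduction

TD learning with greedy targets (Sutton, 1988; Mnih et al., 2015) trains each critic on the action maximum of the next one. The features learned far from a reward are therefore those that survive many backups. In experiments, bootstrapped representations often have low effective rank (Kumar et al., 2021; Lyle et al., 2022).

Li et al. (2026) introduced a family of MDPs in which this process can be followed exactly, because every Bellman target is a quadratic function of the observation. Their multi-stage theorem assumes that the signal at each stage after the first is a multiple of $(u^\top x)^2-1$ for a unit vector $u$. Such a signal reproduces itself, so only its amplitude has to be tracked. A general signal changes shape from stage to stage, which leads to our question:

> *What does repeated greedy bootstrapping do to the shape of a feature?*

We study transitions that treat all directions alike, so that any change of shape comes from the maximum. We make three contributions.

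- **Collapse onto one axis.** Almost every reward of stable rank at most $\varepsilon_0d$ becomes axial at a geometric rate (Theorem 4.2). With high probability a uniformly random reward does so after $\Theta(\log d)$ backups, and we identify its axis (Theorem 4.3). The structure that Li et al. assume is thus what a typical high-dimensional reward produces.
- **Collapse of the learned update.** For their TD algorithm, the stable rank of the hidden-neuron rotation asymptotically matches that of the signal (Theorem 4.5). For a random reward it falls from about $d/4$ at the last stage to about $1$.
- **Chaos.** In dimension three the normalized backup is conjugate to $\theta\mapsto-2\theta$ on a circle. Exponentially sensitive rewards also exist in every dimension $d\ge5$ (Theorem 4.7). Chaos disappears when all actions have the same sign (Proposition 4.8).

**Notation.** Let $\mathcal S$ be the space of trace-free symmetric $d\times d$ matrices, with $d\ge3$. Write
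$$M^\circ=M-\frac{\operatorname{tr}M}{d}I,\qquad \overline M=\frac{M}{\|M\|_F},\qquad \operatorname{sr}(M)=\frac{\|M\|_F^2}{\|M\|_{\rm op}^2}.$$
The last quantity is the stable rank. For a nonzero proper subspace $V$ with orthogonal projector $\Pi_V$, put $E_V=\overline{\Pi_V^\circ}$. The *axial* matrices are $E_u:=E_{\mathbb Ru}$. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are universal unless stated otherwise.

## 2 Related Work

**Feature evolution under TD.** The closest work is Li et al. (2026), whose model and algorithm we use. Their Lemma B.19 shows that the backup maps an axial signal to a positive multiple of itself. They do not consider whether other signals approach one. Lyle et al. (2021) relate TD representations to the spectrum of a fixed transition operator. Kumar et al. (2021) explain rank loss through the implicit regularization of repeated regression. Our mechanism is different. The transition operator of each action is a scalar on $\mathcal S$, and the collapse already occurs with exact backups.

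**Dynamics of value iteration.** Lee (2026) studies the decay of the policy-relevant part of the value iteration error. We study the limiting direction of a decaying signal. Optimal state trajectories can be chaotic (Boldrin and Montrucchio, 1986), and Fox and Tishby (2015) observe period doubling in the optimization of reactive policies. Our state process is uniformly mixing, and the chaos lies in the backup itself.

**Nonlinear power methods.** The normalized backup is a normalized gradient iteration. Convergence results for such iterations use convexity (Kofidis and Regalia, 2002) or an orthogonal decomposition (Belkin et al., 2018). Neither is available for signed actions. The nearest polynomial analogue is $C\mapsto(C^2)^\circ$, which acts on spectra as the power method of a regular simplex tensor. Muller et al. (2022) prove local attraction for that method in high dimension and study random starts numerically. Our theorems allow starts that are nearly orthogonal to every axial matrix.

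**Gaussian quadratic forms.** We deform an inversion integral to the curve on which the cumulant function is real, and then integrate by parts. This is the method of the *spine* in Kwaśnicki (2019). What we add is a bound on the position of that curve. Its constant $1/3$ is the one in the mean–median inequality of Chen and Rubin (1986).

## 3 Preliminaries

### 3.1 Data Model: Isotropic Signed-Action MDPs

Let $\mu$ be the uniform measure on $\sqrt d\,\mathbb S^{d-1}$, and let $X\sim\mu$. Put $D=d(d+1)/2$ and $q_C(x)=x^\top Cx/d$. Fix a horizon $H$ and a reward matrix $R\in\mathcal S$ with $\|R\|_F=1$. Episodes start from $\mu$, the actions are $a=\pm1$, and
$$
P(dx'\mid x,a)=\Big[1+\frac a{4D}\cdot\frac{(x^\top x')^2-d}{d^2}\Big]\mu(dx'),\qquad
r_H(x,a)=\frac12+\frac{a\,q_R(x)}{8D}.\tag{3.1}
$$
All earlier rewards are zero.

This is the signed-action construction of Li et al. with one orthonormal basis of $\mathcal S$ at all stages, whose first element is $R$. Their Theorem 5.10 covers the case $R=E_u$. With unrelated bases, the environment could apply any isometry of $\mathcal S$ between backups and so impose any sequence of shapes.

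Define the *greedy backup* $\Phi:\mathcal S\to\mathcal S$ by
$$\Phi(C)=\frac1d\,\mathbb E\big[(XX^\top-I)\,|q_C(X)|\big].$$
Then $P|q_C|(x,a)=\mathbb E|q_C(X)|+\frac a{4D}q_{\Phi(C)}(x)$. Backward induction gives
$$
Q_h^\star(x,a)=\text{const}_h+a\,q_{C_h}(x),\qquad C_{H-k}=\frac{\Phi^k(R)}{8D(4D)^k}.\tag{3.2}
$$
When $\Phi^k(R)\neq0$, we call $R_k=\overline{\Phi^k(R)}$ the *shape* after $k$ backups. The optimal action at stage $H-k$ is $\operatorname{sgn}q_{R_k}(x)$.

### 3.2 Neural Critic and TD Learning

We use the training phase of Algorithm 1 of Li et al. Each stage has its own critic
$$Q_h(x,a)=b_{h,a}+\frac1{\sqrt m}\sum_{i=1}^mU_{h,a,i}\operatorname{ReLU}(w_{h,i}^\top x).$$
Biases start at zero, and neurons start in $m/2$ independent pairs. The two members of a pair share a uniform unit vector $w$ and have opposite vectors of independent Rademacher heads.

Each of $K$ rounds collects $n$ fresh episodes with uniformly random actions and draws $b$ of their transitions with replacement. It then takes one gradient step of size $1/2$ on the mean half-squared TD error. The greedy targets use the critics from the previous round and are not differentiated. At every stage, the collected state–action pairs have law $\nu=\mu\otimes\operatorname{Unif}\{\pm1\}$.

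## 4 Theoretical Analysis

We first classify the shapes that a backup preserves. We then prove collapse, transfer it to the neural learner, and show where it fails.

### 4.1 Fixed and Vanishing Signals

**Proposition 4.1 (Fixed shapes).** A unit matrix $C\in\mathcal S$ satisfies $\Phi(C)\in\mathbb RC$ if and only if $C=E_V$ for some $V$. If $\dim V=p$, then $\Phi(E_V)=\kappa_{d,p}E_V$, where $\kappa_{d,p}$ has the sign of $d-2p$. In particular, $\Phi(C)=0$ exactly when $C=E_V$ with $\dim V=d/2$.

The constant $\kappa_d$ of Li et al. is $\kappa_{d,1}$. The balanced matrices that they allow at the first stage (their Condition B.20) are exactly the signals that one more backup would erase.

### 4.2 Collapse onto One Axis

**Theorem 4.2 (Collapse).** There are universal constants $\varepsilon_0,L_0>0$ with the following property. Suppose $\operatorname{sr}(R)\le\varepsilon_0d$. Then $\Phi^k(R)\ne0$ for all $k$.

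Let $V$ be the top eigenspace of $\Phi(R)$. Choose $g\in(0,1/2]$ so that every other eigenvalue of $\Phi(R)$ is at most $1-g$ times the largest. For every $\varepsilon\in(0,1)$,
$$\|R_k-E_V\|_F\le\varepsilon\qquad\text{for all }k\ge L_0\log\frac{\operatorname{sr}(R)}{g\varepsilon}.$$
The space $V$ is the top eigenspace of $R$, its bottom eigenspace, or their sum. For Lebesgue-almost every such $R$ it is a line, so the limit is axial.

A uniformly random reward has stable rank $(1/4+o(1))d$, which is too large for Theorem 4.2. It collapses nevertheless.

**Theorem 4.3 (Random rewards).** Let $R$ be uniform on the unit sphere of $\mathcal S$. Let $u$ be a unit eigenvector of $R$ for its eigenvalue of largest modulus. There is a universal constant $L_1$ such that, with probability tending to one as $d\to\infty$, all shapes $R_k$ are defined and the following hold.

- For every $\varepsilon\in(0,1)$ and every $k\ge L_1\log(d/\varepsilon)$, we have $\|R_k-E_u\|_F\le\varepsilon$.
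- For every $k\le\frac12\log d$ and every unit vector $v$, we have $\|R_k-E_v\|_F\ge1/2$.

**Remark 4.4 (Optimal policies).** These theorems are not local stability statements. Indeed,
$$|\langle R,E_v\rangle|\le\sqrt{\frac{d}{(d-1)\operatorname{sr}(R)}},\tag{4.1}$$
so the initial correlation with every axial matrix can be $\mathcal O(d^{-1/2})$.

Suppose $d\ge4$ and $\|R_k-E_u\|_F\le\varepsilon$. Then the optimal action at stage $H-k$ equals $\operatorname{sgn}(|u^\top x|-1)$ outside a set of $\mu$-measure at most $4\varepsilon^{2/3}$. To see this, take $z=\varepsilon^{2/3}/d$ in the margin bound $\mu\{|q_{E_u}|\le z\}\le2dz$ (Li et al., Lemma B.19), and apply Chebyshev's inequality with $\mathbb Eq_{R_k-E_u}^2\le2\varepsilon^2/d^2$.

By continuity of $\Phi$, the per-stage decay factor of $\|C_h\|_F$ along an orbit with axial limit tends to $\kappa_d/(4D)$. This is the factor that Li et al. compute for their construction.

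### 4.3 Collapse of the Hidden-Weight Update

Let $\Delta_h\in\mathbb R^{m\times d}$ record how the stage-$h$ neurons rotate during training. Its $i$th row is the component of $w_{h,i}^{(K)}-w_{h,i}^{(0)}$ orthogonal to $w_{h,i}^{(0)}$.

**Theorem 4.5 (Rank of the learned rotation).** Fix $d,H,K,R$ and a stage $h=H-k$ with $k<K$ and $\Phi^k(R)\ne0$. As $\min\{n,b,m\}\to\infty$,
$$\frac{\Delta_h^\top\Delta_h}{\|\Delta_h\|_F^2}\longrightarrow\frac{d(d+2)R_k^2+2I}{d(d+4)}\quad\text{in probability.}$$
Hence $\operatorname{sr}(\Delta_h)$ converges to a number between $\operatorname{sr}(R_k)$ and $(1+2/d)\operatorname{sr}(R_k)$.

**Remark 4.6 (Imperfect targets).** The limit does not depend on $K$, so it applies from the first informative update, while the downstream critics are still inaccurate. For a random reward in high dimension, the limiting stable rank is about $d/4$ at the last stage. It is about $1$ at every reached stage more than a sufficiently large multiple of $\log d$ steps earlier. The statement concerns the learned displacement, since the weights of a wide network remain close to their random initialization.

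### 4.4 Chaos and the Role of Signed Actions

Write $\Psi(C)=\overline{\Phi(C)}$. Fix an orthogonal decomposition $\mathbb R^d=V_0\oplus V_1\oplus V_2$ with $0<\dim V_j<d/2$. Such a decomposition exists for $d=3$ and for every $d\ge5$. Let $\Gamma$ be the circle of unit matrices in $\mathcal S$ that are scalar on each $V_j$.

**Theorem 4.7 (Chaos).**

- The map $\Psi$ sends $\Gamma$ to itself with degree $-2$. For every $k$ there are $R,R'\in\Gamma$ with $\|R-R'\|_F\le\pi2^{-k}$ and $R'_k=-R_k$. Their optimal actions at stage $H-k$ differ at almost every state.
- If the three dimensions are equal, then $\Psi|_\Gamma$ is topologically conjugate to $\theta\mapsto-2\theta$, and almost every orbit is dense in $\Gamma$.

For $d=3$ every reward lies on such a circle, so $R_k$ fails to converge for almost every $R$.

**Proposition 4.8 (Actions of one sign).** In (3.1), replace $\{\pm1\}$ by a finite set $\mathcal A\subset[0,1]$ with at least two elements. The optimal values still have the form $\text{const}_h+a\,q_{C_h}$. For every $d$ and every $R$, we have $\overline{C_{H-k}}\to E_V$ as $k\to\infty$, where $V$ is the top eigenspace of $R$.

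With a single positive action, every $C_h$ is a multiple of $R$. The collapse is therefore caused by the choice between actions.

## 5 Conclusion

In an environment with no preferred direction, greedy bootstrapping reduces a typical high-dimensional quadratic reward to one axis within logarithmically many stages. In dimension three the same operation is chaotic.

Our results concern shapes, which determine the optimal actions and the directions of the hidden-weight updates. The amplitudes decay geometrically, as in Li et al. We have not optimized $\varepsilon_0$, so Theorem 4.2 needs large $d$, and Theorem 4.5 gives no finite-sample rate. It remains open whether almost every reward collapses for each fixed large $d$.

## Appendix A. Proof Sketch of Theorem 4.2

A backup keeps the eigenvectors of $C$. It multiplies each eigenvalue $t$ by a number $s(t)$ and then restores trace zero. The function $s$ is increasing and depends on the whole spectrum. It also changes sign, so the order of the eigenvalues need not be preserved.

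We show that $s$ is a mixture of arctangents whose centers lie between $c_{\min}/3$ and $c_{\max}/3$. Scale the top eigenvalue to $1$. The mixture gives $|s(t)|\le s(1)$ on $[-1/3,1]$, whatever the spectrum.

When the stable rank is a small fraction of $d$, restoring the trace is a small correction. One backup then moves the spectrum into $[-1/4,1]$, where it stays. The top eigenvalue repels its neighbors, and the remaining eigenvalues contract to their mean.

## Appendix B. Formal Proofs

### B.1 Technical Lemmas

Let $C\in\mathcal S\setminus\{0\}$ have eigenvalues $c_1,\dots,c_d$. Let $G\sim N(0,I_d)$ and $\chi\sim\chi^2_2$ be independent, and put
$$Y=\sum_ic_iG_i^2,\qquad s(t)=\mathbb E\operatorname{sgn}(Y+t\chi),\qquad\psi(t)=t\,s(t).$$
Call $C$ *normalized* if $c_{\max}=\|C\|_{\rm op}=1$, and *one-sided* if also $c_{\min}\ge-1/4$. Since $\Phi(tC)=|t|\Phi(C)$, we may always normalize. For normalized $C$, write $r=\|C\|_F^2\ge1$ and $\gamma=\operatorname{tr}(C^3)/r\in[-1,1]$.

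**Lemma B.1 (Spectral form of the backup).** We have $2\psi(t)=\mathbb E|Y+t\chi|-\mathbb E|Y|$, and $\psi$ is strictly convex. Moreover,
$$\Phi(C)=\frac2{d(d+2)}\psi(C)^\circ,\qquad\operatorname{tr}\psi(C)=\mathbb E|Y|.$$

**Lemma B.2 (Cauchy mixture).** There is a random pair $(\xi,\eta)$ with $c_{\min}/3\le\xi\le c_{\max}/3$ and $\eta>0$ such that
$$s(t)=\frac2\pi\,\mathbb E\arctan\frac{t-\xi}\eta\qquad(t\in\mathbb R).\tag{B.1}$$
If $C$ is normalized, there is a number $a_C=\Theta(r^{-1/2})$ such that, for $-1\le t'\le t\le1$,
$$s(t)-s(t')\ge\tfrac25a_C(t-t'),\qquad s(t)=a_C\big(t-\gamma/3+\mathcal O(1/r)\big).\tag{B.2}$$

**Lemma B.3 (Dimension-free bounds for one backup).** Let $C$ be normalized. Then $s(1)>0$. Put $f=\psi/s(1)$ and $\bar f=\frac1d\sum_if(c_i)$. There are universal constants $L\ge1$ and $\sigma,\vartheta\in(0,1)$ such that:

(a) $0<\bar f\le Lr/d$, and $|f(t)|\le L|t|$ on $[-1,1]$.

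(b) $|f(t)|\le|t|$ on $[-1/3,1]$, and $|f(t)|\le\vartheta|t|$ on $[-1/4,1/2]$.

(c) $(1+\sigma/2)(1-t)\le1-f(t)\le\frac52(1-t)$ on $[1/2,1]$.

(d) $\min_if(c_i)\ge-\frac15\max_if(c_i)$.

(e) $f(t)=t(3t-\gamma)/(3-\gamma)+\mathcal O(1/r)$ uniformly on $[-1,1]$.

Suppose $\max_if(c_i)=1$ and $\bar f<1$. After rescaling $\Phi(C)$ to have top eigenvalue $1$, its eigenvalues satisfy
$$c_i'=\frac{f(c_i)-\bar f}{1-\bar f}\le f(c_i),\qquad1-c_i'=\frac{1-f(c_i)}{1-\bar f}.\tag{B.3}$$

**Lemma B.4 (Collapse from a one-sided spectrum).** There is a universal $\delta_0>0$ with the following property. Let $C$ be one-sided with $r\le\delta_0^2d$ and top eigenspace $V$. Suppose its other eigenvalues are at most $1-g$, where $0<g\le1/2$. Then all rescaled iterates are one-sided, have $\bar f\le1/25$, and follow (B.3). For $\varepsilon\in(0,1)$, the bound $\|\overline{\Phi^k(C)}-E_V\|_F\le\varepsilon$ holds for all $k$ beyond $\mathcal O(\log(r/(g\varepsilon)))$.

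### B.2 Proofs of the Main Results

#### Proof of Proposition 4.1

Suppose $\Phi(C)\in\mathbb RC$. By Lemma B.1, the strictly convex function $\psi$ agrees with an affine function on the spectrum of $C$. So $C$ has only two distinct eigenvalues, and $C=E_V$ for its top eigenspace $V$. Conversely, $\psi(E_V)^\circ$ is a multiple of $E_V$.

The multiplier is $\kappa_{d,p}=\mathbb E[q_{E_V}|q_{E_V}|]$. Here $q_{E_V}(X)$ is a positive multiple of $B-\alpha$, where $\alpha=p/d$ and $B\sim\operatorname{Beta}(p/2,(d-p)/2)$. Let $w(t)=t^{p/2}(1-t)^{(d-p)/2}$. The function $-w'(t)$ is a positive multiple of $(t-\alpha)$ times the density of $B$. Integration by parts shows that $\kappa_{d,p}$ has the sign of $\int_0^1\operatorname{sgn}(t-\alpha)w(t)\,dt$.

For $\alpha<1/2$ and $0<t<\alpha$,
$$\log\frac{w(\alpha+t)}{w(\alpha-t)}=d\Big[\alpha\operatorname{artanh}\frac t\alpha-(1-\alpha)\operatorname{artanh}\frac t{1-\alpha}\Big]>0,$$
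because $\operatorname{artanh}(x)/x$ is increasing on $(0,1)$. Hence the integral is positive. The reflection $t\mapsto1-t$ gives the other cases. ∎

#### Proof of Theorem 4.2

**Step 1: one backup makes the spectrum one-sided.** Normalize $R$, so that $r=\operatorname{sr}(R)$. Put $N=\max_if(c_i)\ge1$ and $y_i=f(c_i)/N$, and let $\bar y$ be the mean of the $y_i$. Lemma B.3(a) and (d) give
$$-\tfrac15\le y_i\le1,\qquad\sum_iy_i^2\le L^2r,\qquad0<\bar y\le L\varepsilon_0.$$
Choose $\varepsilon_0$ with $L\varepsilon_0\le1/25$ and $2L^2\varepsilon_0\le\delta_0^2$. The rescaled eigenvalues of $\Phi(R)$ are $(y_i-\bar y)/(1-\bar y)$. They lie in $[-1/4,1]$, their maximum is $1$, and their squares sum to at most $2L^2r$. Lemma B.4 now gives the convergence and its rate.

**Step 2: the limiting subspace.** By strict convexity, $\psi$ attains its maximum over the spectrum only at $c_{\max}$, at $c_{\min}$, or at both. This gives the three possibilities for $V$.

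Almost every $R$ has distinct nonzero eigenvalues. It remains to show that the tie $\psi(c_{\max})=\psi(c_{\min})$ has measure zero in each cone
$$c_1>\dots>c_l>0>c_{l+1}>\dots>c_d,\qquad\textstyle\sum_ic_i=0.$$
A tie is a zero of $\mathbb E[(G_1^2-G_d^2)|Y|]$. This function of $c$ is real analytic on the cone, as the substitution $G_i=z_i/\sqrt{|c_i|}$ in the Gaussian integral shows. It is also continuous on the closure.

The closure contains $(2,0,\dots,0,-1,-1)$ or $(1,1,0,\dots,0,-2)$. At these points the function is nonzero, by Proposition 4.1 in dimension three. So its zero set in the cone has measure zero. ∎

#### Proof of Theorem 4.3

**Step 1: the initial spectrum.** Write $R=\overline{M^\circ}$, where $M$ is a GOE matrix with off-diagonal variance $1$ and eigenvalues $\lambda_1>\dots>\lambda_d$. We use the semicircle law and the edge limit of Ramírez et al. (2011, Theorem 1.1). The latter says that $d^{1/6}(\lambda_1-2\sqrt d,\lambda_2-2\sqrt d)$ converges in law to a pair with almost surely distinct coordinates, the first of which is nondegenerate. The same holds for $-M$.

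We also need to separate the two edges. The ordered eigenvalues have density proportional to
$$e^{-\|\lambda\|_2^2/4}\prod_{i<j}(\lambda_i-\lambda_j)_+.$$
This density is log-concave. It is also log-supermodular, since each factor involving two coordinates is a log-concave function of their difference. The FKG inequality (Karlin and Rinott, 1980) gives $\operatorname{Cov}(\lambda_1,\lambda_d)\ge0$. By the edge limit and Fatou's lemma,
$$\operatorname{Var}(\lambda_1+\lambda_d)\ge\operatorname{Var}\lambda_1=\Omega(d^{-1/3}).$$
The sum $\lambda_1+\lambda_d$ has a log-concave density, which is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Therefore $\mathbb P(|\lambda_1+\lambda_d|\le d^{-1/4})=\mathcal O(d^{-1/12})$.

The shift $\operatorname{tr}M/d$ has standard deviation $\mathcal O(d^{-1/2})$. The variable $\operatorname{tr}[(M^\circ)^3]$ has mean zero. By the Gaussian Poincaré inequality, its variance is $\mathcal O(\mathbb E\operatorname{tr}[(M^\circ)^4])=\mathcal O(d^3)$.

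Let $1=c_1>\dots>c_d$ be the spectrum of the normalized multiple of $R$, so that $u$ belongs to $c_1$. With probability tending to one,
$$\max_{i\ge2}|c_i|\le1-d^{-0.8},\qquad c_2\ge1-d^{-0.6},\qquad|\gamma|\le d^{-0.9},\tag{B.4}$$
and the empirical law of the $c_i$ is within $o(1)$ of the semicircle law on $[-1,1]$. It suffices to prove both conclusions, for large $d$, along any deterministic sequence of spectra with these properties.

**Step 2: the limiting recursion.** Let $W_0$ have that semicircle law. Define $v_k=\mathbb EW_k^2$, $\gamma_k=\mathbb EW_k^3/v_k$ and
$$f_k(t)=t\,\frac{3t-\gamma_k}{3-\gamma_k},\qquad\bar f_k=\mathbb Ef_k(W_k)=\frac{3v_k}{3-\gamma_k},\qquad W_{k+1}=\frac{f_k(W_k)-\bar f_k}{1-\bar f_k}.$$
The bounds below show that the recursion is well defined. Each $W_k=P_k(W_0)$ is a nonconstant polynomial in $W_0$, so it has no atoms and $v_k>0$. We claim that $v_k\to0$.

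First, $W_1=(4W_0^2-1)/3\in[-1/3,1]$. The even moments $1,2,5,14$ of $2W_0$ show that $3W_1$ has second, third and fourth moments $1,1,3$. Hence
$$\bar f_1=\frac18,\qquad W_2=\frac{9W_1^2-W_1-1}7,\qquad v_2=\frac{13}{441}.$$

Whenever $|W_k|\le1$ we have $|\gamma_k|\le1$. Consequently $f_k\ge-1/24$, $\bar f_k\le3v_k/2$, and
$$\frac{3t-1}2\le\frac{3t-\gamma_k}{3-\gamma_k}\le\frac{3t+1}4\qquad(t\le1).\tag{B.5}$$
Thus $W_k\in[-1/3,1]$ and $\bar f_k\le3/20$ together imply
$$-\tfrac14<-\tfrac{23}{102}\le W_{k+1}\le f_k(W_k)\le|W_k|.$$
By induction, every $k\ge2$ satisfies
$$W_k\ge-\tfrac{23}{102},\qquad|W_k|\le\max\{|W_2|,\tfrac14\},\qquad v_k\le\tfrac{13}{441}+\tfrac1{16}<\tfrac1{10},\qquad\bar f_k\le\tfrac3{20}.$$

Almost surely $W_2<1$. While $W_k>1/4$, (B.5) gives $W_{k+1}\le W_k(3W_2+1)/4$. So $W_k$ eventually enters $[-1/4,1/4]$ and stays there. Hence $\mathbb P(W_k>1/4)\to0$ and $\ell:=\limsup v_k\le1/16$.

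On $[-1/4,1/4]$, (B.5) gives $|f_k(t)|\le\frac78|t|$. Therefore
$$v_{k+1}\le\frac{(7/8)^2v_k+\mathbb P(W_k>1/4)}{(1-3v_k/2)^2}.$$
It follows that $\ell\le(28/29)^2\ell$, so $\ell=0$.

**Step 3: finite dimension.** Let $c^{(k)}$ be the rescaled spectrum after $k$ backups, indexed by the original eigenvectors. We claim that, for each fixed $k\ge1$ and large $d$, it is normalized and satisfies
$$c_1^{(k)}=1,\qquad\max_{i\ge2}c_i^{(k)}\le1-\tfrac12d^{-0.8},\qquad\max_i|c_i^{(k)}-P_k(c_i)|=o(1).\tag{B.6}$$

At the first backup, Lemma B.3(e) and (B.4) give $f(t)=t^2+\mathcal O(d^{-0.9})$, and $\bar f\to1/4$. With (B.3), this proves (B.6) for $k=1$. It also gives $1-c_2^{(1)}\le5d^{-0.6}$.

Suppose (B.6) holds at $k$. Then $r/d\to v_k>0$ and $\gamma\to\gamma_k$, so $f\to f_k$ uniformly and $\bar f\to\bar f_k$. The spectrum lies in $[-2/5,1]$. On $[-2/5,0]$, (B.5) gives $f\le11/25+o(1)$. On $[0,1]$, Lemma B.3(b) gives $f(t)\le t$. Thus $f(t)\le\max\{t,1/2\}$ on the spectrum, and (B.3) proves (B.6) at $k+1$.

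Choose a universal $k_0\ge2$ with $v_{k_0}<\delta_0^2$. For large $d$, the spectrum $c^{(k_0)}$ satisfies the hypotheses of Lemma B.4 with $V=\mathbb Ru$ and $g=d^{-0.8}/2$. This proves the first conclusion.

**Step 4: the lower bound.** For large $d$, every backup after the first has $\bar f\le1/6$, by Step 3 and Lemma B.4. By Lemma B.3(c) and (B.3), it multiplies $1-c_2^{(k)}$ by at most $3$ as long as $c_2^{(k)}\ge1/2$.

For $k\le\frac12\log d$ we have $3^k\le d^{0.55}$. Hence $c_2^{(k)}=1-o(1)$ and $\operatorname{sr}(R_k)\ge2-o(1)$, uniformly in such $k$. By (4.1), $\|R_k-E_v\|_F^2\ge2-\sqrt2-o(1)>1/4$. ∎

#### Proof of Theorem 4.5

Constants in this proof may depend on $d,H,K$. We use two identities of Li et al. (Lemmas B.7 and B.17).

- For unit $w$ and $C\in\mathcal S$, the vector $\mathbb E[X\mathbf1\{w^\top X>0\}]$ is a multiple of $w$, and for a constant $\alpha_d>0$,
$$\mathbb E[(X^\top CX)X\mathbf1\{w^\top X>0\}]=\alpha_d\{2Cw-(w^\top Cw)w\}.\tag{B.7}$$
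- Let $\mathcal K$ be the operator on $L^2(\nu)$ whose kernel is the expected inner product of the initial parameter gradients. It maps constants to constants, and it multiplies every function $a\,q_C(x)$ by $\lambda=\alpha_d^2(d+1)/d^2\in(0,1)$.

**Step 1: the limiting critics.** Define $\widetilde Q_{h,0}=0$ and
$$e_{h,j}=r_h+P\max_{a'}\widetilde Q_{h+1,j-1}(\cdot,a')-\widetilde Q_{h,j-1},\qquad\widetilde Q_{h,j}=\widetilde Q_{h,j-1}+\frac1{2H}\mathcal Ke_{h,j},$$
with no continuation term at $h=H$. By (3.2) and the positive homogeneity of $\Phi$, induction gives $\widetilde Q_{h,j}=\text{const}+\beta_{h,j}\,a\,q_{C_h}$, where
$$\beta_{h,j}=(1-\omega)\beta_{h,j-1}+\omega\beta_{h+1,j-1},\qquad\omega=\frac\lambda{2H}.$$
The boundary values are $\beta_{h,0}=0$ for $h\le H$ and $\beta_{H+1,j}=1$. Thus $\beta_{h,K}>0$ when $K>H-h$. Telescoping gives
$$\frac1{2H}\sum_{j\le K}e_{h,j}=\text{const}+\frac{\beta_{h,K}}\lambda\,a\,q_{C_h}.\tag{B.8}$$

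**Step 2: tracking.** This is the usual tangent-kernel argument (Jacot et al., 2018). If the critics are $\mathcal O(1)$ before a round, that round moves each hidden row and head entry by $\mathcal O(m^{-1/2})$ and each bias by $\mathcal O(1)$. The critics are then $\mathcal O(1)$ afterward. So these bounds hold throughout training.

Write $Q_{h,j}$ for the actual critic after round $j$. Suppose $\mathbb E\|Q_{h,j'}-\widetilde Q_{h,j'}\|_{L^2(\nu)}^2\to0$ for all $h$ and all $j'<j$. Given the past, the round-$j$ increment of $\sqrt m\,w_{h,i}$ is an average of bounded terms, with variance $\mathcal O(1/n+1/b)$. The current gate of this neuron differs from its initial gate on a set of $\mu$-measure $\mathcal O(m^{-1/2})$. Since the transition density is bounded, the increment equals
$$\frac1{2H}\,\mathbb E_\nu\big[e_{h,j}(X,A)\,U^{(0)}_{h,A,i}\,\mathbf1\{w_{h,i}^{(0)\top}X>0\}X\big]+o(1)\tag{B.9}$$
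in mean square, uniformly in $i$. The heads and biases satisfy the corresponding formulas.

Expand the network to first order at initialization. The remainder of neuron $i$ is $\mathcal O(m^{-3/2})$, plus $\mathcal O(m^{-1})$ on a set of $\mu$-measure $\mathcal O(m^{-1/2})$. The total remainder therefore vanishes in $L^2(\nu)$. Up to $o(1)$, the linear term is an average of $m/2$ independent bounded pair contributions with mean $\widetilde Q_{h,j}$. This completes the induction.

**Step 3: the rotation.** Sum (B.9) over $j$, use (B.7) and (B.8), and remove the radial part. With $w_i=w_{h,i}^{(0)}$, the $i$th row of $\sqrt m\,\Delta_h$ is
$$\Lambda_h\,\epsilon_i\,(I-w_iw_i^\top)R_kw_i+o(1),\qquad\epsilon_i=\tfrac12\big(U^{(0)}_{h,+,i}-U^{(0)}_{h,-,i}\big),$$
in mean square, for a constant $\Lambda_h>0$. The variable $\epsilon_i$ is independent of $w_i$, and $\mathbb E\epsilon_i^2=1/2$.

For a unit matrix $C\in\mathcal S$ and a uniform unit vector $w$, Wick's formula gives the second-moment matrix of $(I-ww^\top)Cw$:
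$$\frac{C^2}d-\frac{4C^2}{d(d+2)}+\frac{8C^2+2I}{d(d+2)(d+4)}=\frac{d(d+2)C^2+2I}{d(d+2)(d+4)}.$$
Its trace is $1/(d+2)$. The law of large numbers over pairs proves the stated limit. With $r=\operatorname{sr}(R_k)\le d$, the limiting stable rank is $d(d+4)r/[d(d+2)+2r]$, which lies in $[r,(1+2/d)r]$. ∎

#### Proof of Theorem 4.7

**Step 1: the degree.** By Lemma B.1 and Proposition 4.1, $\Psi$ is a continuous map of $\Gamma$ to itself. With $E_j=E_{V_j}$, it satisfies $\Psi(\pm E_j)=E_j$. The points
$$E_0,\ -E_2,\ E_1,\ -E_0,\ E_2,\ -E_1$$
occur in this cyclic order and cut $\Gamma$ into six arcs.

Inside the arc between $E_i$ and $-E_l$, the third block $V_j$ carries the middle eigenvalue. By strict convexity it cannot carry the top eigenvalue of the image. So the image of this arc joins $E_i$ to $E_l$ and avoids $E_j$. Moving forward by one arc therefore moves the image backward by two, and the degree is $-2$.

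A lift of $\Psi^k$ changes by $2^{k+1}\pi$ in absolute value around $\Gamma$. It thus changes by at least $\pi$ on one of $2^{k+1}$ equal arcs. The intermediate value theorem supplies $R$ and $R'$.

**Step 2: polar coordinates.** Suppose now that each block has dimension $p$. The vector $B_j=\|\Pi_{V_j}X\|_2^2/d$ has law $\operatorname{Dirichlet}(p/2,p/2,p/2)$. Write $3B_j=1+t\cos(\varphi-2\pi j/3)$ with $0\le t\le2$. Let $C_\theta\in\Gamma$ be the positive multiple of $\sum_j\cos(\theta-2\pi j/3)\Pi_{V_j}$, and identify it with $e^{\mathrm i\theta}$.

Then $q_{C_\theta}(X)$ is a fixed positive multiple of $t\cos(\varphi-\theta)$. Since $27B_0B_1B_2=1-\frac34t^2+\frac14t^3\cos3\varphi$, we obtain
$$\Phi(C_\theta)=\int_0^{2\pi}\rho(\varphi)e^{\mathrm i\varphi}|\cos(\varphi-\theta)|\,d\varphi,\qquad
\rho(\varphi)\propto\int t^3\big(1-\tfrac34t^2+\tfrac14t^3\cos3\varphi\big)^{p/2-1}dt,$$
where $t$ runs from $0$ to the boundary of the simplex. Substitute $v=1/t\ge1/2$ and then $y=4v^3-3v+\cos3\varphi$. This gives
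$$\rho(\varphi)\propto\int_0^\infty y^{p/2-1}\,\frac{v^{-2-3p/2}}{4v^2-1}\,dy.$$
For fixed $y$, the root $v$ decreases as $\cos3\varphi$ increases. Hence $\rho$ is a strictly increasing function of $\cos3\varphi$.

The identity $y+1-\cos3\varphi=(v+1)(2v-1)^2$ gives $4v^2-1\ge\sqrt{y+1-\cos3\varphi}$. For large $y$ the integrand decays like $y^{-7/3}$. So $\rho$ has at most logarithmic singularities, and $\rho\in L^2$.

**Step 3: expansion.** Define
$$F(\theta)=\int\rho(\varphi)\cos(\varphi-\theta)|\cos(\varphi-\theta)|\,d\varphi,\qquad S(\theta)=\int\rho(\varphi)\operatorname{sgn}\cos(\varphi-\theta)\,d\varphi.$$
Differentiation gives $\Phi(C_\theta)=e^{\mathrm i\theta}(F+\mathrm iF'/2)$ and $F''+4F=2S$. In the angle coordinate,
$$\Psi(\theta)=\theta+\arg(F+\mathrm iF'/2),\qquad\Psi'(\theta)=-1+\frac{FS}{F^2+F'^2/4}.$$
Since $\rho\in L^2$, both $S$ and $\Psi'$ are Hölder continuous.

The functions $F$ and $S$ are even and change sign under a shift by $\pi/3$, so they vanish at $\pm\pi/6$. Almost everywhere,
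$$S'(\theta)=2[\rho(\theta+\pi/2)-\rho(\theta-\pi/2)],$$
which has the sign of $\sin3\theta$ by Step 2. Thus $S<0$ on $(-\pi/6,\pi/6)$. This interval is shorter than $\pi/2$, so the Dirichlet Green function of $-\partial_\theta^2-4$ on it is positive. Hence $F>0$ there.

It follows that $\Psi'<-1$ outside $\pi/6+(\pi/3)\mathbb Z$. At these exceptional points $\Psi'=-1$, and their images $\theta\pm\pi/2$ are not exceptional. Therefore $(\Psi^2)'>1$ everywhere, and $\Psi$ is an expanding circle map.

An expanding circle map is topologically conjugate to the linear map of the same degree (Shub, 1969). If its derivative is Hölder, Lebesgue-almost every orbit equidistributes for an invariant measure of full support (Viana and Oliveira, 2016, Theorem 11.1.2, applied to $\Psi^2$). This proves both claims. ∎

#### Proof of Proposition 4.8

Write $\max_{a\in\mathcal A}az=\alpha z+\beta|z|$, where $\alpha\ge\beta>0$. Since $\frac1d\mathbb E[(XX^\top-I)q_C(X)]=2C/(d(d+2))$, Lemma B.1 shows that the backup of $C$ is a positive multiple of $(\alpha C+\beta\psi(C))^\circ$. The same lemma shows that $\psi$ is $1$-Lipschitz. So $\alpha t+\beta\psi(t)$ is nondecreasing and strictly convex, hence strictly increasing.

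Consider the relative positions $x_i=(c_i-c_{\min})/(c_{\max}-c_{\min})$. They determine the shape, and the backup acts continuously on them. It fixes each coordinate equal to $0$ or $1$ and strictly decreases every other coordinate. The iterates therefore converge to a fixed point, all of whose coordinates are $0$ or $1$. The coordinates equal to $1$ are those that started there. ∎

### B.3 Proofs of the Technical Lemmas

#### Proof of Lemma B.1

The variable $\chi$ is exponential with mean $2$, so $\mathbb Eg(\chi)-g(0)=2\mathbb Eg'(\chi)$ for Lipschitz $g$. Taking $g(z)=|Y+tz|$ gives the first identity. Since $C$ is indefinite, $Y$ has full support. So $z\mapsto\mathbb E|Y+z|$ is strictly convex, and the same holds for $\psi$.

Assume $C$ is diagonal. The norm and direction of $G$ are independent, and $\mathbb E\|G\|_2^4=d(d+2)$. Therefore
$$d(d+2)\,\Phi(C)=\big(\mathbb E[GG^\top|Y|]\big)^\circ.$$
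The off-diagonal entries vanish by sign symmetry. Weighting the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density, so
$$\mathbb E[G_i^2|Y|]=\mathbb E|Y+c_i\chi|=\mathbb E|Y|+2\psi(c_i).$$
This proves the formula for $\Phi$. Summing over $i$ and using $\mathbb E[\|G\|_2^2|Y|]=(d+2)\mathbb E|Y|$ gives the trace. ∎

#### Proof of Lemma B.2

**Step 1: the curve.** For $z=x+\mathrm iy$ with $y>0$, put $w=1/z=\xi-\mathrm i\eta$ and
$$\Lambda(z)=-\frac12\sum_i\log(1-c_iz),$$
using principal branches. Since $\sum_ic_i=0$,
$$\Lambda'(z)=\frac12\sum_i\frac{c_i^2}{w-c_i},\qquad\text{so}\qquad\operatorname{Im}\Lambda'(z)>0.$$
Thus $\operatorname{Im}\Lambda$ is strictly increasing in $x$. Its limits as $x\to\pm\infty$ are $\pm\pi n_\pm/2$, where $n_\pm\ge1$ count the positive and negative eigenvalues. For each $y$ there is therefore a unique point $z(y)$ at which $\Lambda$ is real, and it depends smoothly on $y$.

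For small fixed $\epsilon>0$, the derivative $\Lambda'(\pm\epsilon)$ has sign $\pm$. So $\operatorname{Im}\Lambda(\pm\epsilon+\mathrm iy)$ has that sign for small $y$, which shows that $z(y)\to0$ as $y\to0$.

Put $\tau(y)=-\Lambda(z(y))$. Its derivative never vanishes, and $\tau(0+)=0$. Also $\tau(y)\to\infty$ as $y\to\infty$, because $|1-c_iz|\ge|c_i|y$. So $\tau$ is an increasing bijection of $(0,\infty)$. Let $T$ be a standard exponential variable and put $Z=z(\tau^{-1}(T))$. We define the random pair by $1/Z=\xi-\mathrm i\eta$.

**Step 2: the position of the curve.** Trace-freeness also gives
$$\Lambda(z)=\frac12\sum_i\int_0^{c_i}\frac{t\,dt}{w(w-t)}.$$
Taking imaginary parts, we find that on the curve
$$\sum_i\int_0^{c_i}\frac{t(2\xi-t)}{|w-t|^2}\,dt=0.\tag{B.10}$$
Suppose $\xi\ge c_{\max}/3$. Every term with $c_i<0$ is then positive. Since $t(2\xi-t)=|w|^2-|w-t|^2$, the integrand is at least $t(2\xi-t)/|w|^2$. So every term with $c_i>0$ is at least
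$$\frac{c_i^2(\xi-c_i/3)}{|w|^2}\ge0.$$
This contradicts (B.10). The bound $\xi>c_{\min}/3$ follows by symmetry. In particular, $x=\xi|z|^2=\mathcal O_C(y^2)$ and $\eta\to\infty$ as $y\to0$.

**Step 3: inversion.** The characteristic function of $(Y+t\chi)/2$ is $e^{\Lambda(\mathrm iy)}/(1-\mathrm ity)$. By the inversion formula of Gil-Pelaez (1951),
$$s(t)=\frac2\pi\lim_{\epsilon\to0,\;M\to\infty}\operatorname{Im}\int_{\mathrm i\epsilon}^{\mathrm iM}\frac{e^{\Lambda(z)}}{z(1-tz)}\,dz.$$
Move the path to the curve, using horizontal segments at heights $\epsilon$ and $M$. For fixed $C$ and $t$, the lower segment has length $\mathcal O(\epsilon^2)$ and integrand $\mathcal O(1/\epsilon)$. On the upper segment the integrand is $\mathcal O(|z|^{-2})$, since at least two eigenvalues are nonzero. Both contributions vanish in the limit.

On the curve, $e^\Lambda=e^{-\tau}$ is real and
$$\operatorname{Im}\frac{dz}{z(1-tz)}=d\arg\frac1{w-t}=d\arctan\frac{t-\xi}\eta.$$
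Integrate by parts. The boundary terms vanish because $\eta\to\infty$ at one end and $e^{-\tau}\to0$ at the other. This gives (B.1).

**Step 4: the estimates.** Let $C$ be normalized. For $|z|\le1/2$,
$$\Lambda(z)=\sum_{l\ge2}\frac{\operatorname{tr}(C^l)}{2l}z^l,\qquad|\operatorname{tr}(C^l)|\le r,\qquad\frac r{12}|z|^2\le|\Lambda(z)|\le\frac{5r}{12}|z|^2.$$
On the event $\mathcal G=\{T<r/48\}$, the curve has not yet reached the circle $|z|=1/2$. So $|Z|<1/2$ and $|Z|^2=\Theta(T/r)$ there. Since $r\ge1$,
$$a_C:=\frac2\pi\mathbb E[|Z|\mathbf1_{\mathcal G}]=\Theta(r^{-1/2}).$$

On $\mathcal G$ we have $|w|>2$ and $|\xi|\le1/3$. Hence $\eta\ge0.98|w|$, and $|w-t|\le\frac32|w|$ for $|t|\le1$. The $t$-derivative of the arctangent is therefore $\eta/|w-t|^2\ge\frac25|Z|$. It is positive off $\mathcal G$, so the first part of (B.2) follows.

For the second part, use $x=\xi|z|^2$ on the curve to obtain
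$$\operatorname{Im}z^2=2\xi y|z|^2,\qquad\operatorname{Im}z^3=-y|z|^2+\mathcal O(y|z|^4),\qquad\operatorname{Im}z^4=\mathcal O(y|z|^4).$$
For $l\ge5$, use $|\operatorname{Im}z^l|\le ly|z|^{l-1}$. The equation $\operatorname{Im}\Lambda=0$ then gives $\xi=\gamma/3+\mathcal O(|Z|^2)$ on $\mathcal G$. Also $1/\eta=|Z|(1+\mathcal O(|Z|^2))$. Thus, on $\mathcal G$,
$$\arctan\frac{t-\xi}\eta=(t-\gamma/3)|Z|+\mathcal O(|Z|^3).$$
Both $\mathbb E[|Z|^3\mathbf1_{\mathcal G}]$ and $\mathbb P(\mathcal G^c)=e^{-r/48}$ are $\mathcal O(r^{-3/2})$. This proves (B.2). ∎

#### Proof of Lemma B.3

By (B.1), $s(1/3)\ge0$. So (B.2) gives $s(1)\ge\frac4{15}a_C$ and $|s|=\mathcal O(a_C)$ on $[-1,1]$. Put $\phi=s/s(1)$, so that $f(t)=t\phi(t)$. For a universal $\sigma\in(0,1)$,
$$\phi(t)\le1-\sigma(1-t)\qquad(-1\le t\le1).\tag{B.11}$$

**Parts (a) and (e).** The function $\phi$ is $\mathcal O(1)$ on $[-1,1]$. By Lemma B.1, $\bar f=\mathbb E|Y|/(d\,s(1))$, and $0<\mathbb E|Y|\le\sqrt{2r}$. This proves (a). Part (e) follows by dividing the expansions of $s(t)$ and $s(1)$ in (B.2).

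**Part (b).** Since $(t-\xi)+(2/3-t-\xi)\ge0$, formula (B.1) gives
$$-\phi(t)\le\phi(2/3-t).$$
For $t\in[-1/3,1]$, both $t$ and $2/3-t$ are at most $1$, so $|\phi(t)|\le1$. For $t\in[-1/4,1/2]$, both are at most $11/12$, so (B.11) gives $|\phi(t)|\le\vartheta:=1-\sigma/12$.

**Part (c).** By (B.11), $1-f(t)\ge(1-t)(1+\sigma t)$. For $\xi\le1/3\le t\le1$, concavity of the arctangent on $[0,\infty)$ gives
$$\arctan\frac{t-\xi}\eta\ge\frac{t-\xi}{1-\xi}\arctan\frac{1-\xi}\eta.$$
Hence $\phi(t)\ge1-\frac32(1-t)$, which gives the upper bound.

**Part (d).** Let $N=\max_if(c_i)\ge1$. By (B.1), $f(t)<0$ is possible only when $t=ze$ with $e\in\{c_{\min},1\}$ and $0<z<1/3$. Part (b) gives $f(t)\ge-zN$. Convexity, together with $f(e/3)\ge0$ and $f(e)\le N$, gives $f(t)\ge-\frac32(\frac13-z)N$. Finally, $\min\{z,\frac32(\frac13-z)\}\le\frac15$. ∎

#### Proof of Lemma B.4

**Step 1: an invariant region.** For a one-sided spectrum, Lemma B.3(b) gives $\max_if(c_i)=1$. If also $\bar f\le1/25$, then Lemma B.3(d) and (B.3) give
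$$-\tfrac14\le c_i'\le f(c_i)\le|c_i|.$$
So the next spectrum is one-sided, and an eigenvalue in $[-1/4,1/2]$ remains in that interval.

Let $r$ refer to the initial matrix, and put $\delta^2=r/d$. Let $J$ index its eigenvalues that are at most $1/2$, so that $|J^c|\le4r$. Define
$$v_k^2=\frac1d\sum_{i\in J}(c_i^{(k)})^2.$$
We show by induction that $c^{(k)}$ is one-sided and $v_k\le\delta$. Both statements hold at $k=0$. If they hold through step $k$, then $\|c^{(k)}\|_2^2\le5r$, and Lemma B.3(a) gives $\bar f\le5L\delta^2$. For small enough $\delta_0$ this is at most $1/25$. Lemma B.3(b) then gives
$$v_{k+1}\le\frac{\vartheta\delta+5L\delta^2}{1-5L\delta^2}\le\delta,$$
again for small enough $\delta_0$. This completes the induction.

**Step 2: separation from the top.** The eigenvalues on $V$ remain equal to $1$. For any other eigenvalue in $[1/2,1)$, Lemma B.3(c) and (B.3) show that its distance to $1$ grows by a factor of at least $1+\sigma/2$. After $\mathcal O(\log(1/g))$ backups, all eigenvalues off $V$ lie in $[-1/4,1/2]$.

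**Step 3: contraction.** Let $p=\dim V\le r$. At every step the eigenvalues off $V$ have mean $c_*=-p/(d-p)$, and $|c_*|\le2\delta^2$. Divided differences of a convex function increase in each argument. By Lemma B.3(b), for $t\in[-1/4,1/2]$ with $t\neq c_*$,
$$-\vartheta\,\frac{1+8\delta^2}{1-8\delta^2}\le\frac{f(c_*)-f(-1/4)}{c_*+1/4}\le\frac{f(t)-f(c_*)}{t-c_*}\le2f(1/2)\le\vartheta.$$
The mean minimizes the sum of squared deviations. Summing over eigenvalues off $V$, we obtain, for small enough $\delta_0$,
$$\sum_i(c_i'-c_*)^2\le\frac{\sum_i(f(c_i)-f(c_*))^2}{(1-\bar f)^2}\le\Big(\frac{1+\vartheta}2\Big)^2\sum_i(c_i-c_*)^2.$$

The last sum is at most $5r$ when this step begins. It is the squared Frobenius distance to the matrix with eigenvalue $1$ on $V$ and $c_*$ on $V^\perp$. That matrix is a positive multiple of $E_V$ with norm at least $1$, so passing to unit matrices at most doubles the distance. A further $\mathcal O(\log(2r/\varepsilon))$ backups complete the proof. ∎
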